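# Fast Rate Information-theoretic Bounds for Nondegenerate Local Minima of Randomly Weighted Empirical Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast rate bound of Wu, Manton, Aickelin and Zhu reduces the convergence rate of a learner to the information that its output carries about one training sample. We bound this information, in its Hellinger form, for every twice continuously differentiable loss in $d$ parameters, convex or not, and every data distribution. The learner may return any nondegenerate local minimum of the empirical risk with Bayesian bootstrap weights. With $n$ samples the information is $O((d^2+\log M)/n)$, where $M\ge1$ bounds the expected number of such minima at sample size $n/2$. The term $d^2$ is necessary even when there is only one such minimum. If instead $N$ bounds the number of nondegenerate stationary points under all nonnegative weights, the information is $O((d\log 2d+\log N)/n)$, which is optimal up to the factor $\log 2d$. The constants are absolute: no Lipschitz constant, curvature, diameter or covering number enters. When the excess loss is bounded below and the central condition holds, fast rate risk bounds follow. Both information bounds fail if the weights are removed or if Shannon information is used.

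## I. Introduction

A learning algorithm generalizes when its output $W$ depends little on the training samples $Z_1,\dots,Z_n$. Russo and Zou [1] and Xu and Raginsky [2] measured this dependence by mutual information. Bu, Zou and Veeravalli [3] showed that the individual terms $I(W;Z_i)$ suffice. Wu et al. [4] then proved that, under their $(\eta,c)$-central condition, the excess risk is controlled by the empirical excess risk and a term linear in $\frac1n\sum_iI(W;Z_i)$.

This leaves open when the information is actually $O(1/n)$. In [4] it is computed for Gaussian mean estimation and linear regression, and estimated numerically for logistic regression. The number of parameters cannot settle the question alone, because one real number can encode a whole training set.

We show that, for a smooth loss with randomly weighted samples, the number of parameters and the number of local minima together are enough. The contributions are as follows.

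- We prove a version of the bound of [4] with the smaller Hellinger information, for excess losses that are bounded below (Theorem 2).
- For any nondegenerate local minimum of the weighted risk, however selected, this information is $O((d^2+\log M)/n)$, with $M$ as in the abstract (Theorem 3). In particular, if $n\gg d^2$ and such a minimum overfits by a constant, the expected number of minima at sample size $n/2$ is exponential in $n$.
- If nondegenerate saddles and maxima are also counted, uniformly over the weights, then $d^2$ improves to $d\log 2d$. This bound covers every nondegenerate stationary point (Theorem 4).
- Lower bounds show that the logarithm of the count and a term linear in $d$ are needed. They also show that $d^2$ is needed when only minima are counted (Theorem 5).

### A. Related Works

Information measures must grow with the dimension in general, already for convex problems [5]–[7]. For realizable classification, Hanneke and Wang [8] construct a learner whose evaluated conditional mutual information is linear in the VC dimension. Generalization bounds based on Hellinger and other $f$-informations appear in [9].

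Rates of order $d/n$ are known for classes of exp-concave problems [10], [11]. For nonconvex losses, existing results use uniform convergence of derivatives on a bounded set [12], quantitative strict saddle conditions [13], differentiable dependence of the selected minimizer on the responses [14], or problem-dependent constants describing the population minimizers [15]. The Kac–Rice formula has been used to compute the number of stationary points in specific models [16], [17]. Here that number is the hypothesis, and generalization is the conclusion. We know of no published generalization bound for smooth losses that depends only on the dimension and such a count.

The weights are those of Rubin [18] and Newton and Raftery [19]. Resampling is known to stabilize any fixed bounded prediction [20], whereas an information bound must control all test functions at once.

The proofs borrow several ideas. Lemma 2 combines the cone decomposition behind Micchelli's recurrence for simplex splines [21] with a classical bound on cone volumes (see [22]). Deleting samples one at a time is familiar from the scenario approach [23]. Counting the entries of the gradient and Hessian parallels Kuiper's bound for tight immersions [24]. Lemma 4 uses volume sampling [25] and Beck's pigeonhole argument [26].

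## II. Problem Formulation

Let $Z_1,\dots,Z_n$ be i.i.d. with law $\mu$ on a standard Borel space $\mathcal Z$, and let $\mathcal W\subseteq\mathbb R^d$ be open. The loss $\ell(w,z)$ is jointly measurable and twice continuously differentiable in $w$. For a population risk minimizer $w^*$, put
$$r(w,z)=\ell(w,z)-\ell(w^*,z),\qquad \mathcal R(w)=\mathbb E_\mu r(w,Z),\qquad \hat{\mathcal R}(w)=\frac1n\sum_ir(w,Z_i).$$
The minimizer $w^*$ is needed only in statements about risk.

For weights $x\in[0,\infty)^n$, write
$$F_x(w)=\sum_ix_i\ell(w,Z_i),\qquad H_x(w)=\nabla^2F_x(w).$$
Let $\mathrm{Stat}(x)$ be the set of $w$ where $\nabla F_x(w)=0$ and $H_x(w)$ is invertible. Let $\mathrm{Min}(x)$ be the subset where $H_x(w)$ is positive definite. These are the *nondegenerate* stationary points and local minima. They are isolated, so both sets are countable.

Let $U_1,\dots,U_n$ be standard exponential variables, independent of each other and of the data. The Bayesian bootstrap weights $\omega_i=U_i/\sum_jU_j$ are uniform on the simplex. Define
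$$\hat{\mathcal R}_\omega(w)=\sum_i\omega_ir(w,Z_i),\qquad M_n=\mathbb E\,|\mathrm{Min}(\omega)|.$$
A learner is any randomized function $W$ of the data and weights. Given the data, the weights and $W$, let $J=i$ with probability $\omega_i$. Then $Z_J$ has law $\mu$, and $\mathbb E\,r(W,Z_J)=\mathbb E\hat{\mathcal R}_\omega(W)$.

## III. The Individual Hellinger Information Bound

### A. Existing Bounds

Let $\eta>0$ and $0<c\le1$. The $(\eta,c)$-central condition of [4] is
$$\log\mathbb E_{P_W\otimes\mu}\,e^{-\eta r(W,Z)}\le-c\eta\,\mathbb E\mathcal R(W).\tag{1}$$

**Theorem 1** (Wu et al. [4, Theorem 4]). *Under (1),*
$$c\,\mathbb E\mathcal R(W)\le\mathbb E\hat{\mathcal R}(W)+\frac1{\eta n}\sum_iI(W;Z_i).$$

The last term has no general upper bound, even for quadratic loss.

**Example 1.** Let $\ell(w,z)=\|w-z\|^2$ in $\mathbb R^2$. Let $\mu$ put half its mass at $0$ and spread the rest uniformly over the unit circle. With positive probability, $Z_i$ is the only nonzero sample. The minimizer, weighted or not, then satisfies $W/\|W\|=Z_i$. This event is null under $P_W\otimes\mu$, so $I(W;Z_i)=\infty$. The same holds for $Z_J$.

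### B. Passing to Hellinger Information

For a variable $Z'$ with law $\mu$, define
$$I_H(W;Z')=\int\Big(\sqrt{dP_{WZ'}}-\sqrt{d(P_W\otimes\mu)}\Big)^2.$$
It is standard that $I_H\le\min\{2,I\}$.

Let $f:\mathcal W\times\mathcal Z\to[0,1]$ be any measurable evaluation loss, and put $a=\mathbb Ef(W,Z')$ and $a'=\mathbb E_{P_W\otimes\mu}f$. The triangle inequality in $L^2$ and the usual comparison with total variation give
$$(\sqrt{a'}-\sqrt a)^2\le I_H(W;Z'),\qquad (a'-a)^2\le I_H(W;Z').\tag{2}$$

Call a measurable $g:\mathcal W\times\mathcal Z\to(0,\infty)$ a *test function* if $\check g(w)=\mathbb E_\mu[1/g(w,Z)]$ is finite for every $w$. Put
$$\Gamma_g(w,z)=2-g(w,z)-\check g(w).$$
The role of the Donsker–Varadhan formula is taken by
$$I_H(W;Z')=\sup_g\mathbb E\,\Gamma_g(W,Z').\tag{3}$$
As in [27], we use the risk $\mathcal R_\eta(w)=(1-\mathbb E_\mu e^{-\eta r(w,Z)})/\eta$.

**Theorem 2** (Fast rate with Hellinger information). *Suppose $r\ge-b$ everywhere, with $b\ge0$. Let $\eta>0$ and $\lambda=(b+2/\eta)^{-1}$. Then $g=1+\lambda r$ is a test function and $\Gamma_g(w,z)\ge\lambda(\mathcal R_\eta(w)-r(w,z))$. Consequently,*
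$$\mathbb E\mathcal R_\eta(W)\le\mathbb E\,r(W,Z')+(b+2/\eta)\,I_H(W;Z').$$
*Under (1), the left side is at least $\frac12\min\{c\,\mathbb E\mathcal R(W),1/\eta\}$.*

Appendix A proves (3) and Theorem 2. Changing the information measure is not sufficient by itself, as the next example shows.

**Example 2.** Let $\ell(w,z)=(w-z)^2$, and let $\mu$ be uniform on $2n$ real numbers that are linearly independent over $\mathbb Q$. The unweighted sample mean determines which numbers were observed. Taking $f$ in (2) to indicate an unobserved number gives $I_H(W;Z_i)\ge1/2$. Here $d=1$ and there is one stationary point.

## IV. Information Bounds from the Landscape

### A. Counting Local Minima

Put $\Delta=\binom{d+2}2+1$.

**Theorem 3** (Local minima). *For $\Delta\le m<n$ and every test function $g$,*
$$\mathbb E\sum_{w\in\mathrm{Min}(\omega)}\exp\Big((n-m)\sum_i\omega_i\Gamma_g(w,Z_i)\Big)\le\left[\binom n\Delta\Big/\binom m\Delta\right]^2M_m.\tag{4}$$
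*If $n\ge4\Delta$ is even and $W\in\mathrm{Min}(\omega)$ almost surely, then*
$$I_H(W;Z_J)\le\frac{K_1}n,\qquad K_1=2\Delta\log9+2\log M_{n/2}.\tag{5}$$

The proof is in Appendix C. Whether a given $w$ lies in $\mathrm{Min}(\omega)$ depends on only $d(d+3)/2$ weighted averages, the entries of the gradient and Hessian. We show that a sample can be deleted, with these averages preserved, at a cost of $1+O(d^2/n)$ in probability. After $n-m$ deletions, the deleted samples serve as a test set for $w$.

### B. Counting All Stationary Points

**Theorem 4** (Stationary points). *Suppose that, almost surely, $|\mathrm{Stat}(x)|\le N$ for all $x\in[0,\infty)^n$. There is an absolute constant $C$ such that, for all test functions $g_1,\dots,g_n$,*
$$\mathbb E\sum_{w\in\mathrm{Stat}(\omega)}\exp\Big(\frac1{64}\sum_i\Gamma_{g_i}(w,Z_i)\Big)\le(2d)^{Cd}N.\tag{6}$$
*If $W\in\mathrm{Stat}(\omega)$ almost surely, then*
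$$\frac1n\sum_iI_H(W;Z_i)\le\frac{K_2}n,\qquad K_2=64\,(Cd\log2d+\log N).\tag{7}$$

The proof is in Appendix D. It deletes a constant fraction of the samples while preserving only the gradient. The Hessian changes, and a minimum may become a saddle. The main step is to keep the Hessian determinant from collapsing while all weights stay nonnegative.

### C. Fast Rates and the Number of Minima

**Corollary 1** (Fast rates). *Suppose $r\ge-b$, and let $\eta>0$ and $0<\delta<1$.*

*(a) If $n\ge4\Delta$ is even, then with probability at least $1-\delta$ every $w\in\mathrm{Min}(\omega)$ satisfies*
$$\mathcal R_\eta(w)\le\hat{\mathcal R}_\omega(w)+\Big(b+\frac2\eta\Big)\frac{K_1+2\log(1/\delta)}n.$$

*(b) With $N$ as in Theorem 4, with probability at least $1-\delta$ every $w\in\mathrm{Stat}(\omega)$ satisfies*
$$\mathcal R_\eta(w)\le\hat{\mathcal R}(w)+\Big(b+\frac2\eta\Big)\frac{K_2+64\log(1/\delta)}n.$$

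*(c) Suppose $n\ge4\Delta$ is even, $W$ is almost surely a nondegenerate global minimizer of $F_\omega$, and (1) holds. Then*
$$\min\{c\,\mathbb E\mathcal R(W),1/\eta\}\le2(b+2/\eta)K_1/n.$$

*Proof.* For (a) and (b), put $g=1+\lambda r$ in (4) and (6) and apply Markov's inequality. In (4) take $m=n/2$, for which the right side is at most $9^\Delta M_{n/2}$ by Appendix C. For (c), combine Theorem 2, (5) and $\hat{\mathcal R}_\omega(W)\le0$. ∎

Theorem 3 also constrains the landscape itself.

**Corollary 2** (Number of minima).

*(a) For $n>\Delta$, we have $M_n\le\binom n\Delta^2M_\Delta$.*

*(b) Let $n\ge4\Delta$ be even and let $W\in\mathrm{Min}(\omega)$ almost surely. If $|\mathbb E_{P_W\otimes\mu}f-\mathbb Ef(W,Z_J)|\ge\gamma\ge0$ for some $f$ with values in $[0,1]$, then $M_{n/2}\ge9^{-\Delta}e^{\gamma^2n/2}$.*

*Proof.* Part (a) is (4) with $g=1$ and $m=\Delta$. Part (b) follows from (2) and (5). ∎

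Part (a) resembles Sauer's lemma. If the expected number of minima is finite at sample size $\Delta$, it grows at most polynomially afterwards.

### D. Tightness

**Theorem 5** (Lower bounds). *Let $n\ge2$. The following bounds hold for $Z'=Z_J$ and for every $Z'=Z_i$.*

*(a) Let $d\ge3$, $k=\lfloor(d-1)/2\rfloor$ and $n\ge k^2$. There are a distribution and a smooth loss on $\mathcal W=\mathbb R^d$, with values in $[0,1]$ and $\ell(w^*,\cdot)=0$, such that:*

- *$|\mathrm{Min}(x)|\le1$ for all samples and weights;*
- *$\mathrm{Min}(\omega)$ almost surely consists of one point $W$;*
- *$\mathbb E\mathcal R(W)\ge k^2/(8n)$ and $I_H(W;Z')\ge k^2/(9n)$.*

*The loss can be chosen so that $\mathbb E\hat{\mathcal R}(W)$ and $\mathbb E\hat{\mathcal R}_\omega(W)$ are arbitrarily small.*

*(b) For $1\le k\le n$, there is a problem with $d=1$ and $M_m=N=2^k$ for all $m$, in which some $W\in\mathrm{Min}(\omega)$ has $I_H(W;Z')\ge k/(8n)$.*

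*(c) For $d\le n$, there is a problem with $N=1$ whose minimizer has $I_H(W;Z')\ge d/(4n)$.*

The constructions are in Appendix E. In (a) we have $r\in[0,1]$, so (1) holds with $\eta=1$ and $c=1/2$. The term $d^2$ is therefore needed in the risk bound for local minima as well as in the information bound.

## V. Examples

### A. Polynomial Models

Suppose $\ell(w,z)$ is a polynomial of degree at most $q\ge2$ in $w$, with arbitrary dependence on $z$. This includes phase retrieval with quartic loss, and networks with polynomial activations under squared loss. Bézout's theorem gives $N\le(q-1)^d$. Every learner with $W\in\mathrm{Stat}(\omega)$ therefore satisfies
$$\sum_iI_H(W;Z_i)=O(d\log(dq)),$$
for all distributions and all $n$. There is no factor $\log n$ and no bound on the parameters. By (2), this controls every bounded evaluation loss, including discontinuous ones.

### B. Logistic Regression and Geodesically Convex Losses

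Logistic regression with a positive ridge penalty has exactly one stationary point for each nonzero weight vector, and it is nondegenerate. Theorem 4 gives $I_H(W;Z_i)=O(d\log(2d)/n)$, uniformly over the distribution and the penalty. This is the order in $n$ that [4] observed numerically for the Shannon information of an unweighted estimator.

Our hypotheses are unchanged by smooth reparametrization. A Hadamard manifold is diffeomorphic to $\mathbb R^d$, and a geodesically convex function on it has at most one nondegenerate stationary point. Thus Theorem 4 holds with $N=1$ for $C^2$ geodesically convex losses on such manifolds, without dependence on curvature or diameter.

### C. Cases Not Covered

Nondegeneracy cannot simply be dropped. If the quadratic term is removed from the construction for Theorem 5(b), then $\mathrm{Stat}(x)$ is empty, while the selected point is still a local minimum that overfits. The theorems do not cover continuous families of minimizers, such as those of overparameterized networks, or nonsmooth losses.

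## VI. Conclusion

For nondegenerate local minima of a smooth, randomly weighted risk, the individual Hellinger information is controlled by the dimension and a count. The dimension enters quadratically when only minima are counted, and almost linearly when all stationary points are counted. We have not determined whether the factor $\log2d$ in Theorem 4 can be removed. We also do not know whether $d^2$ is necessary for global minimizers, since the minimum in Theorem 5(a) is only local.

## Appendix A. Proof of (3) and Theorem 2

Let $p,q$ be the densities of $P_{WZ'}$ and $P_W\otimes\mu$ with respect to their sum. Since $pg+q/g\ge2\sqrt{pq}$, every test function satisfies
$$\mathbb E\Gamma_g\le2-2\int\sqrt{pq}=I_H.$$
The choice $g=\sqrt{(q+\varepsilon)/(p+\varepsilon)}$ is bounded above and away from zero, and $pg+q/g\le2\sqrt{(p+\varepsilon)(q+\varepsilon)}$. Letting $\varepsilon\to0$ proves (3).

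For Theorem 2, note that $1+\lambda r\ge1-\lambda b>0$, so $g$ is a test function. Put $a=\lambda/\eta=1/(2+\eta b)$. We claim that
$$\frac u{1+au}\ge1-e^{-u}\qquad\text{for }u\ge-\eta b.$$
For $u\ge0$, use $a\le1/2$ and $e^{-u}\ge(2-u)/(2+u)$. For $u=-v<0$, use $a\le1/(2+v)$, which gives $v/(1-av)\le v+v^2/2\le e^v-1$.

Taking $u=\eta r$ gives $\check g\le1-\lambda\mathcal R_\eta$, and hence $\Gamma_g\ge\lambda(\mathcal R_\eta-r)$. The risk bound now follows from (3). Finally, (1) gives $\eta\,\mathbb E\mathcal R_\eta(W)\ge1-e^{-c\eta\mathbb E\mathcal R(W)}$, and $1-e^{-u}\ge\frac12\min\{u,1\}$ for $u\ge0$. ∎

## Appendix B. A Counting Lemma

The following form of the Kac–Rice formula needs no density for the gradient. Let $\delta_\tau$ be the uniform probability density on the ball of radius $\tau$ about $0$ in $\mathbb R^d$.

**Lemma 1.** *Fix the sample. Let $\chi\ge0$ be continuous with compact support in $\mathcal W$. Let $\varphi\ge0$ be continuous with compact support in the invertible symmetric matrices. As $\tau\to0$,*
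$$\int\delta_\tau(\nabla F_x(w))\,|\det H_x(w)|\,\varphi(H_x(w))\chi(w)\,dw\to\sum_{w\in\mathrm{Stat}(x)}\varphi(H_x(w))\chi(w).$$
*The integrals are bounded uniformly in $\tau$ and in $x$ from any compact set.*

*Proof.* By the area formula, the integral equals $\int\delta_\tau(y)\sigma_x(y)\,dy$, where $\sigma_x(y)$ sums $\varphi(H_x(w))\chi(w)$ over the solutions of $\nabla F_x(w)=y$. Only solutions in the compact set
$$C_x=\{w\in\operatorname{supp}\chi:H_x(w)\in\operatorname{supp}\varphi\}$$
contribute.

For $x$ in a compact set, the Hessians are equicontinuous near $\operatorname{supp}\chi$, and their inverses are uniformly bounded on $C_x$. So $\nabla F_x$ is injective on a ball of fixed radius about each point of $C_x$. This bounds the number of contributing solutions, uniformly in $x$ and $y$.

Choose disjoint neighborhoods of the zeros of $\nabla F_x$ in $C_x$, on each of which $\nabla F_x$ is a diffeomorphism. For small $y$, each neighborhood contains exactly one solution, and by compactness $C_x$ contains no other solutions. Hence $\sigma_x$ is continuous at $0$. ∎

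## Appendix C. Proof of Theorem 3

**Lemma 2** (Deleting one sample). *Let $a_1,\dots,a_k\in\mathbb R^D$ have first coordinates $g_i>0$, and let $k\ge D+2$. Let $\omega$ be uniform on the simplex, and $\omega^{(i)}$ uniform on its face $\{\omega_i=0\}$. Put $X=\sum_j\omega_ja_j$ and $X^{(i)}=\sum_j\omega^{(i)}_ja_j$. For every Borel $\Phi\ge0$,*
$$\mathbb E\Phi(X)\le\frac k{(k-D-1)^2}\sum_{i=1}^k\frac1{g_i}\,\mathbb E\big[X^{(i)}_1\Phi(X^{(i)})\big].$$

*Proof.* The variable $X$ has a density $p$ on the affine hull of the $a_i$, with counting measure used if this hull is a point. Given $X=y$, the vector $\omega$ is uniform on a polytope $K_y$. For $y$ in the relative interior of the range of $X$, this polytope has a fixed dimension $q\ge k-1-D\ge1$. Its centroid $\bar\omega$ has positive coordinates.

Call $i$ *free* if $\omega_i$ is not constant on $K_y$. This does not depend on $y$. For free $i$, let $f_i(t\mid y)$ be the conditional density of $\omega_i$, in the version proportional to $\mathrm{vol}_{q-1}(K_y\cap\{\omega_i=t\})$.

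The product $p(y)f_i(t\mid y)$ is a constant multiple of this volume. By Fubini's theorem on each slice of the simplex, its integral over $y$ is $(k-1)(1-t)^{k-2}$. The slice $t=0$ shows that
$$X^{(i)}\text{ has density }\frac{p(y)f_i(0\mid y)}{k-1}.\tag{8}$$

Fix $y$ and write $f_i=f_i(0\mid y)$. The cone with apex $\bar\omega$ over $K_y\cap\{\omega_i=0\}$ occupies a fraction $v_i=\bar\omega_if_i/q$ of $K_y$. These cones cover $K_y$, so $\sum_{i\text{ free}}v_i\ge1$.

We also have $v_i\le1/(q+1)$. To see this, suppose $f_i>0$ and let $S(t)=\mathbb P(\omega_i\ge t\mid X=y)$. By the Brunn–Minkowski inequality, $S^{1/q}$ is concave where it is positive. At $0$ it has value $1$ and right derivative $-f_i/q$. Therefore
$$\bar\omega_i=\int_0^\infty S(t)\,dt\le\int_0^\infty(1-tf_i/q)_+^q\,dt=\frac q{(q+1)f_i}.$$

It follows that $\sum\sqrt{v_i}\ge\sqrt{q+1}\sum v_i\ge\sqrt{q+1}$. Since $\sum_{i=1}^k\bar\omega_ig_i=y_1$, Cauchy–Schwarz gives
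$$q(q+1)\le\Big(\sum_{i\text{ free}}\sqrt{\bar\omega_if_i}\Big)^2\le y_1\sum_{i\text{ free}}\frac{f_i}{g_i}.$$
Multiply by $\Phi(y)p(y)$, integrate, and use (8). ∎

**Proof of Theorem 3.** Fix a sample $z_1,\dots,z_k$ with $k>\Delta$, positive constants $g_i$, and an integer $j\ge1$. For each $w$, apply Lemma 2 to
$$a_i=\big(g_i,\nabla\ell(w,z_i),\nabla^2\ell(w,z_i)\big),\qquad\Phi(t,y,H)=t^{-j}\delta_\tau(y)\,|\det H|\,\varphi(H).$$
Here $D=\Delta-1$, and $\varphi$ is a cutoff as in Lemma 1, supported in the positive definite cone.

Integrate against $\chi(w)\,dw$ and let $\tau\to0$. Lemma 1 and bounded convergence apply on both sides. The result compares two Radon measures on $\mathcal W$, so it extends to all Borel $\chi\ge0$. Letting $\varphi$ increase to the indicator of the cone gives
$$\mathbb E\sum_{w\in\mathrm{Min}(\omega)}\frac{\chi(w)}{\langle\omega,g\rangle^j}\le\frac k{(k-\Delta)^2}\sum_{i=1}^k\mathbb E\sum_{w\in\mathrm{Min}(\omega^{(i)})}\frac{\chi(w)}{g_i\,\langle\omega^{(i)},g\rangle^{j-1}}.\tag{9}$$

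Inequality (9) remains true for $g_i=g(w,z_i)$. Indeed, partition $\mathcal W$ into countably many Borel sets on which each $g(\cdot,z_i)$ is constant up to a factor $1+\varepsilon$. Apply (9) on each set, sum, and let $\varepsilon\to0$.

Suppose first that $\check g=1$. For an i.i.d. sample of size $k$, put
$$A(k,j)=\mathbb E\sum_{w\in\mathrm{Min}(\omega)}\Big(\sum_i\omega_ig(w,Z_i)\Big)^{-j}.$$
Take $\chi=1$ in (9) and average over the sample. In the $i$th term on the right, $Z_i$ occurs only in the factor $1/g(w,Z_i)$, which integrates to $1$. Hence
$$A(k,j)\le\Big(\frac k{k-\Delta}\Big)^2A(k-1,j-1).$$
Iterating from $(n,n-m)$ down to $A(m,0)=M_m$ bounds $A(n,n-m)$ by the right side of (4).

For a general test function, apply this to $\check g\,g$ and use $-\log(uv)\ge2-u-v$. This proves (4).

For $m=n/2$ and $n\ge4\Delta$,
$$\binom n\Delta\Big/\binom m\Delta=\prod_{j<\Delta}\frac{n-j}{m-j}\le3^\Delta.$$
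Keep only the term $w=W$ in (4) and apply Jensen's inequality. This gives $\frac n2\mathbb E\Gamma_g(W,Z_J)\le\log(9^\Delta M_{n/2})$, and (3) gives (5). ∎

## Appendix D. Proof of Theorem 4

### A random reweighting

Draw $s$ uniformly from the $d+1$ equally spaced points spanning $[1/4,1/2]$. Independently, draw $t$ uniformly from the $2d+1$ equally spaced points spanning $[0,1/(80d)]$. Given these, make the following choices independently for each index $i$:

- put $i$ in a set $A$ with probability $1/2$;
- let $\alpha_i=(\sigma_i-\sigma_i')/2$, where $\sigma_i,\sigma'_i$ are independent uniform signs;
- let $\beta_i$ equal each of $\pm1$ with probability $s/2$, and $0$ otherwise.

Put $\xi_i=(1-t)\alpha_i+t\beta_i$ for $i\notin A$, and $\xi_i=0$ for $i\in A$. Define
$$B=\{i\notin A:\alpha_i=\beta_i\ne0\},\qquad B^-=\{i\in B:\alpha_i=-1\},\qquad Y_i=U_i(1+\xi_i).$$
All these choices are independent of the data and of $U$. The weights $Y$ are nonnegative and vanish on $B^-$.

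Now fix the sample and $w$. Write $\psi_i=\nabla\ell(w,z_i)$ and $P(x)=\det H_x(w)$. Thus $P$ is a polynomial of degree at most $d$. Say that $A$ *spans* if $(\psi_i)_{i\in A}$ has the same span as all the $\psi_i$. We work inside this span.

If $A$ spans and $x\in(0,\infty)^n$, put $v_i=x_i\psi_i$. Let $h$ be the vector of least Euclidean norm, supported on $A$, such that
$$\sum_{i\in A}h_iv_i=-\sum_{i\notin A}\xi_iv_i.$$
Explicitly, $h_i=\langle v_i,\zeta\rangle$ on $A$, where
$$\Sigma=\sum_{i\in A}v_iv_i^\top,\qquad\Sigma\zeta=-\sum_{i\notin A}\xi_iv_i.$$
Hence $h=L\xi$ for a linear map $L$ on $\mathbb R^{A^c}$ that depends on $x$ and $A$. If all the $\psi_i$ vanish, then $L=0$.

The weight vectors $y^\pm$ with entries $x_i(1\pm(\xi_i+h_i))$ satisfy
$$\nabla F_{y^\pm}(w)=\nabla F_x(w).\tag{10}$$

### Two lemmas

**Lemma 3** (Change of variables). *Fix $\xi$ and a spanning set $A$. The map $T(x)_i=x_i(1+h_i)$ is smooth and injective on $\{x:\|h\|<1/4\}$. On this set,*
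$$|\det DT(x)|\,e^{-\sum_iT(x)_i}\ge e^{\Lambda(h)-1/4}\,e^{-\sum_ix_i},$$
*where $\Lambda$ is a linear form depending only on $x$ and $A$.*

*Proof.* Suppose $T(x)=T(x')=u$, with multipliers $\zeta$ and $\zeta'$. Then $x=x'$ off $A$, and the equation defining $h$ gives $\sum_{i\in A}(x_i-x_i')\psi_i=0$.

On $A$ we have $\langle\psi_i,\zeta\rangle=(u_i-x_i)/x_i^2$. The right side is strictly decreasing in $x_i$ on $(0,2u_i)$, an interval containing both $x_i$ and $x_i'$. So the identity $\sum_{i\in A}(x_i-x_i')\langle\psi_i,\zeta-\zeta'\rangle=0$ forces $x=x'$.

The matrix $DT$ is block triangular, with an identity block off $A$. For $j\in A$ we have $\partial_j\zeta=-2h_j\Sigma^{-1}\psi_j$. Hence, for $i,j\in A$,
$$\partial_jT_i=(1+2h_j)\mathbf 1_{i=j}-2h_j\frac{x_i}{x_j}\Pi_{ij},\qquad\Pi_{ij}=v_i^\top\Sigma^{-1}v_j.$$
Here $\Pi$ is an orthogonal projection. This block is similar to $I+G$, where $G=2(I-\Pi)\operatorname{diag}(h)$ and $\|G\|_{\rm HS}\le1/2$. The power series for the logarithm gives
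$$\log\det(I+G)\ge\operatorname{tr}G-\|G\|_{\rm HS}^2\ge\operatorname{tr}G-1/4.$$
Take $\Lambda(h)=\operatorname{tr}G-\sum_ix_ih_i$. ∎

**Lemma 4** (The determinant survives). *There is an absolute constant $C_0$ such that the following holds with $\kappa=(2d)^{-C_0d}$. For every $x\in(0,\infty)^n$, the event*
$$\mathcal G_x=\big\{A\text{ spans},\ \ \|h\|<1/4,\ \ |P(y^+)P(y^-)|\ge\kappa P(x)^2\big\}$$
*has probability at least $\kappa$.*

*Proof.* We use the following consequence of Lagrange interpolation. If $p$ has degree at most $k$, and $k+1$ equally spaced nodes span an interval of length $\tau$ inside $[0,1]$, then
$$\max_{[0,1]}|p|\le\frac{(2k/\tau)^k}{k!}\max_{\rm nodes}|p|\le(2e/\tau)^k\max_{\rm nodes}|p|.\tag{11}$$

*Step 1: the set $A$.* Let $\rho\le d$ be the dimension of the span. If $\rho=0$, every $A$ spans and $L=0$. Otherwise, change coordinates so that $\sum_{i=1}^nv_iv_i^\top=I_\rho$. This does not change $L$.

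The Cauchy–Binet formula, applied to minors of orders $\rho$ and $\rho-1$, gives
$$\mathbb E\det\Sigma=2^{-\rho},\qquad\mathbb E\big[\det\Sigma\cdot\operatorname{tr}\Sigma^{-1};\ \det\Sigma>0\big]\le\rho\,2^{1-\rho}.$$
Since $\det\Sigma\le1$, with probability at least $2^{-d-1}$ the set $A$ spans and $\operatorname{tr}\Sigma^{-1}\le4\rho$. Fix such an $A$. Then $L$ has rank at most $d$, and
$$\|L\|_{\rm HS}^2=\sum_{i\notin A}v_i^\top\Sigma^{-1}v_i\le4d.$$
From now on, restrict $\sigma,\sigma',\alpha,\beta$ to $A^c$.

*Step 2: the vector $\alpha$.* By Markov's inequality, $\|L\sigma\|\le\sqrt{8d}$ with probability at least $1/2$. The ball of this radius in the range of $L$ can be partitioned into at most $(47\sqrt d)^d$ cells of diameter at most $1/4$. The independent vectors $L\sigma$ and $L\sigma'$ fall in the same cell with probability at least $\frac14(47\sqrt d)^{-d}$. In that case $\|L\alpha\|\le1/8$.

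*Step 3: the pair $(s,\beta)$.* Regard $Q(\xi)=P(y^+)P(y^-)$ as a polynomial on $\mathbb R^{A^c}$. It has degree at most $2d$, and $Q(0)=P(x)^2$.

The odd moments of $\beta_i$ vanish, and its moments of positive even order equal $s$. So $\mathbb E[Q(\beta)\mid s]$ is a polynomial in $s$ of degree at most $d$, with constant term $P(x)^2$. By (11), some grid value of $s$ has
$$\|Q(\beta)\|_{L^2}\ge(8e)^{-d}P(x)^2.$$
Condition on this value, which is drawn with probability $1/(d+1)$.

Hypercontractivity [28, Theorem 10.21] states that a polynomial of degree at most $k$ in i.i.d. finitely valued variables, whose atoms have mass at least $p_0$, satisfies $\|Q\|_{L^4}\le(\sqrt3\,p_0^{-1/4})^k\|Q\|_{L^2}$. With $p_0=1/8$ and $k=2d$, the factor is at most $3^{2d}$. The Paley–Zygmund inequality gives
$$\mathbb P\Big(|Q(\beta)|\ge\tfrac12(8e)^{-d}P(x)^2\Big)\ge\tfrac12\,3^{-8d}.$$

Apply Hoeffding's inequality, at level $5\sqrt d$, along each of the at most $d$ right singular vectors of $L$ with nonzero singular value. This gives
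$$\mathbb P(\|L\beta\|\ge10d)\le2d\,e^{-25d/2}\le\tfrac14\,3^{-8d}.$$
So with probability at least $\frac143^{-8d}$, the lower bound on $|Q(\beta)|$ holds together with $\|L\beta\|<10d$.

*Step 4: the number $t$.* On the events above, every grid value of $t$ gives $\|h\|\le\|L\alpha\|+t\|L\beta\|<1/4$. The polynomial $t\mapsto Q((1-t)\alpha+t\beta)$ has degree at most $2d$ and equals $Q(\beta)$ at $t=1$. By (11), some grid value has
$$|Q(\xi)|\ge(160ed)^{-2d}|Q(\beta)|.$$
That value is drawn with probability $1/(2d+1)$.

Multiplying the probabilities from the four steps proves the lemma. ∎

### Completing the proof

Fix constants $g_i>0$ with $\gamma=\sum_i(1-\sqrt{g_i})\ge0$. For a set $E$ of indices, write $\pi(E)=\prod_{i\in E}1/g_i$.

Given $s$, the indices belong to $B$ independently with probability $s/8\ge1/32$. Hence $\mathbb E\,\pi(B)^{-1/2}\le e^{-\gamma/32}$. Cauchy–Schwarz and Lemma 4 give
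$$\mathbb E\big[\mathbf 1_{\mathcal G_x}\pi(B)^{1/2}\big]\ge\kappa^2e^{\gamma/32}.$$

Changing the signs of both $\alpha$ and $\beta$ preserves their law and the event $\mathcal G_x$. It exchanges $y^+$ with $y^-$, exchanges $B^-$ with $B\setminus B^-$, and negates $\Lambda(h)$. Average over this symmetry and use the arithmetic–geometric mean inequality:
$$\mathbb E\big[\mathbf 1_{\mathcal G_x}\,\pi(B^-)\,|P(y^+)|\,e^{\Lambda(h)-1/4}\big]\ge\tfrac12\kappa^3e^{\gamma/32}|P(x)|.\tag{12}$$

Next we introduce cutoffs. Fix $R>0$, an open set $O$ with compact closure in $\mathcal W$, and $\varphi\le1$ as in Lemma 1. Suppose that $w\in O$, $x\in(0,R]^n$, $\varphi(H_x(w))>0$ and $\mathcal G_x$ occurs.

Then $y^\pm\in[0,2R]^n$, so the matrices $H_{y^\pm}(w)$ are uniformly bounded. The product of their determinants is uniformly bounded away from zero. They therefore lie in a fixed compact set of invertible matrices. Choose a cutoff $\varphi'\le1$ that equals $1$ on this set.

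In the expectation on the left below, restrict $U$ to the image of $T$ and substitute $U=T(x)$. Then $Y=y^+$. Lemma 3, (10) and (12) give, at each $w\in O$,
$$\begin{aligned}&\mathbb E\big[\pi(B^-)\,\delta_\tau(\nabla F_Y)\,|\det H_Y|\,\varphi'(H_Y);\ \|Y\|_\infty\le2R\big]\\&\qquad\ge\tfrac12\kappa^3e^{\gamma/32}\,\mathbb E\big[\delta_\tau(\nabla F_U)\,|\det H_U|\,\varphi(H_U);\ \|U\|_\infty\le R\big].\end{aligned}$$

Integrate against a continuous $\chi\ge0$ with compact support in $O$, and apply Lemma 1. Extend to Borel $\chi$ as in Appendix C. Drop the cutoffs on $Y$, and remove the remaining cutoffs by monotone convergence. Since $\mathrm{Stat}(U)=\mathrm{Stat}(\omega)$, this gives
$$\mathbb E\sum_{w\in\mathrm{Stat}(\omega)}\chi(w)\,e^{\gamma/32}\le2\kappa^{-3}\,\mathbb E\sum_{w\in\mathrm{Stat}(Y)}\chi(w)\,\pi(B^-).\tag{13}$$

The partition argument after (9) extends (13) to $g_i=g_i(w,z_i)$ on the set $\{w:\gamma(w)\ge0\}$. On each part we round the $g_i$ downwards, which preserves $\gamma\ge0$.

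Suppose that every $\check g_i=1$, and average over the sample. The set $\mathrm{Stat}(Y)$ does not depend on $(Z_i)_{i\in B^-}$, so $\pi(B^-)$ integrates to $1$. Points with $\gamma(w)<0$ contribute at most $N$ in total. Therefore
$$\mathbb E\sum_{w\in\mathrm{Stat}(\omega)}e^{\gamma(w)/32}\le(2\kappa^{-3}+1)N.$$

For general test functions, apply this to $\check g_i\,g_i$ and use $\Gamma_{g_i}\le2(1-\sqrt{\check g_i\,g_i})$. This proves (6). Jensen's inequality and (3), with each $g_i$ optimized separately, give (7). ∎

## Appendix E. Proof of Theorem 5

**(a)** Let $\mathcal Z=\{0\}\cup\{1,\dots,k\}^2$. Give each nonzero point mass $1/n$, and give $0$ the remaining mass. Let $E_z$ be the $k\times k$ matrix unit indexed by $z$, with $E_0=0$. Put $X=\sum_i\omega_iE_{Z_i}$, and fix $0<\varepsilon\le1/6$.

We use the Besicovitch covering theorem [29, §2.8]. It applies to a finite Borel measure on a finite-dimensional normed space, and to a family of closed balls containing arbitrarily small balls centered at each point of a set. It states that countably many disjoint balls from the family cover almost all of the set.

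Apply it to the law of $X$, with the operator norm. We obtain disjoint closed balls with centers $C_j$, radii $\rho_j\le\varepsilon$ and null boundaries, whose union contains $X$ almost surely. We may take $\|C_j\|\le1$. For $(p,q)\in\mathbb R^k\times\mathbb R^k$, put
$$\ell_j((p,q),z)=\varepsilon+\tfrac12\mathbf 1\{z\ne0,\ |(C_j)_z|\le\varepsilon\}+\rho_j(\|p\|^2+\|q\|^2)+2p^\top(E_z-C_j)q.$$
Choose $\tau>0$ so that the quadratic terms total at most $\varepsilon$ in absolute value on the ball of radius $2\tau$, for all $j$ and $z$.

Take points $c_j\in\mathbb R^{2k}$ at mutual distance at least $5\tau$. Let $\phi_j$ be a smooth function with values in $[0,1]$ that equals $1$ on $B(c_j,\tau)$ and vanishes outside $B(c_j,2\tau)$. Let $\chi$ be smooth, with values in $[0,1]$, and positive exactly on the union of the open balls $B(c_j,\tau)$. For $w=(v,u)\in\mathbb R^{2k}\times\mathbb R^{d-2k}$, define
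$$\ell(w,z)=\sum_j\phi_j(v)\,\ell_j(v-c_j,z)+\varepsilon\chi(v)\frac{\|u\|^2}{1+\|u\|^2}.$$
This loss is smooth and takes values in $[0,1]$. It vanishes away from the balls, which provides $w^*$.

At a nondegenerate local minimum, the gradient in $u$ vanishes and the Hessian in $u$ is positive definite. This forces $\chi(v)>0$ and $u=0$. For $v\in B(c_j,\tau)$, the Hessian in $v$ is then
$$2\begin{pmatrix}\rho_jI&X-C_j\\(X-C_j)^\top&\rho_jI\end{pmatrix}.$$
It is positive definite exactly when $\|X-C_j\|<\rho_j$, and in that case the minimum is $(c_j,0)$.

The same reasoning applies to any sample and any normalized weights. Since the matrix balls are disjoint, $|\mathrm{Min}(x)|\le1$. The covering property shows that $\mathrm{Min}(\omega)$ is almost surely nonempty.

For the selected $j$, the entries of $X$ and $C_j$ differ by at most $\varepsilon$. Every unobserved $z\ne0$ therefore has loss at least $1/2$, and
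$$\mathbb E\mathcal R(W)\ge\frac{k^2}{2n}\Big(1-\frac1n\Big)^n\ge\frac{k^2}{8n}.$$
An observed point $Z_i$ has loss $\varepsilon$ unless $\omega_i\le2\varepsilon$. So both expected empirical risks are at most $\varepsilon+\mathbb P(\min_i\omega_i\le2\varepsilon)$, which tends to $0$ with $\varepsilon$. For small $\varepsilon$, inequality (2) gives $I_H(W;Z')\ge k^2/(9n)$.

**(b)** Let $\mathcal Z=\{0,\dots,k\}$, with mass $1/n$ on each nonzero point. Let $\mathcal W$ consist of disjoint open unit intervals, one for each $E\subseteq\{1,\dots,k\}$, with midpoints $c_E$. On the interval indexed by $E$, put
$$\ell(w,z)=\tfrac12\mathbf 1\{z\in E\}+(w-c_E)^2.$$
For nonzero weights, the stationary points are the $2^k$ midpoints, and all are nondegenerate minima. Select the one indexed by the set of unobserved points. Its training loss is zero, and its expected population loss is at least $k/(8n)$. Apply (2).

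**(c)** Use the same distribution with $k=d$. Let $\ell(w,z)=\|w-e_z\|^2$ on $\mathbb R^d$, where $e_1,\dots,e_d$ is the standard basis and $e_0=0$. The only stationary point is $W=\sum_i\omega_ie_{Z_i}$. The function $f(W,z)=\mathbf 1\{z\ne0,\ W_z=0\}$ vanishes on the sample and has expectation at least $d/(4n)$ under $P_W\otimes\mu$. Apply (2). ∎

## References

[1] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," *AISTATS*, 2016.

[2] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," *NeurIPS*, 2017.

[3] Y. Bu, S. Zou and V. V. Veeravalli, "Tightening mutual information-based bounds on generalization error," *IEEE J. Sel. Areas Inf. Theory*, 2020.

[4] X. Wu, J. H. Manton, U. Aickelin and J. Zhu, "Fast rate information-theoretic bounds on generalization errors," arXiv:2303.14658.

[5] R. Livni, "Information theoretic lower bounds for information theoretic upper bounds," *NeurIPS*, 2023.

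[6] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni and D. M. Roy, "Information complexity of stochastic convex optimization: Applications to generalization and memorization," arXiv:2402.09327.

[7] H. Yueksel, "An accuracy–information tradeoff for loss-difference conditional mutual information," arXiv:2610.09206.

[8] S. Hanneke and J. Wang, "The optimal information complexity of VC learning," arXiv:2610.10600.

[9] Z. Wang and Y. Mao, "Generalization bounds via conditional $f$-information," *NeurIPS*, 2024.

[10] T. Koren and K. Levy, "Fast rates for exp-concave empirical risk minimization," *NeurIPS*, 2015.

[11] N. Puchkin and N. Zhivotovskiy, "Exploring local norms in exp-concave statistical learning," *COLT*, 2023.

[12] S. Mei, Y. Bai and A. Montanari, "The landscape of empirical risk for nonconvex losses," *Ann. Statist.*, 2018.

[13] A. Gonen and S. Shalev-Shwartz, "Fast rates for empirical risk minimization of strict saddle problems," *COLT*, 2017.

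[14] A. Kharel, I. Kuzborskij, P. Rebeschini and Y. Abbasi-Yadkori, "Generalization in nonlinear least squares via learned feature geometry," arXiv:2606.08799.

[15] "Finite-sample concentration of the minimizers of nonconvex empirical risks," arXiv:2612.12755.

[16] A. Maillard, G. Ben Arous and G. Biroli, "Landscape complexity for the empirical risk of generalized linear models," arXiv:1912.02143.

[17] A. Maillard, T. Bonnaire and G. Biroli, "Topological exploration of high-dimensional empirical risk landscapes: General approach, and applications to phase retrieval," arXiv:2602.17779.

[18] D. B. Rubin, "The Bayesian bootstrap," *Ann. Statist.*, 1981.

[19] M. A. Newton and A. E. Raftery, "Approximate Bayesian inference with the weighted likelihood bootstrap," *J. R. Stat. Soc. B*, 1994.

[20] J. A. Soloff, R. F. Barber and R. Willett, "Bagging provides assumption-free stability," *JMLR*, 2024.

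[21] C. A. Micchelli, "A constructive approach to Kergin interpolation in $\mathbb R^k$: Multivariate B-splines and Lagrange interpolation," *Rocky Mountain J. Math.*, 1980.

[22] M. Henk and E. Linke, "Cone-volume measures of polytopes," *Adv. Math.*, 2014.

[23] G. Calafiore and M. C. Campi, "Uncertain convex programs: Randomized solutions and confidence levels," *Math. Program.*, 2005.

[24] N. H. Kuiper, "Minimal total absolute curvature for immersions," *Invent. Math.*, 1970.

[25] H. Avron and C. Boutsidis, "Faster subset selection for matrices and applications," *SIAM J. Matrix Anal. Appl.*, 2013.

[26] J. Beck, "Roth's estimate of the discrepancy of integer sequences is nearly sharp," *Combinatorica*, 1981.

[27] P. D. Grünwald and N. A. Mehta, "Fast rates for general unbounded loss functions: From ERM to generalized Bayes," *JMLR*, 2020.

[28] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

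[29] H. Federer, *Geometric Measure Theory*. Springer, 1969.
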